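# Occupation-Measure Mean-Field Control Beyond the O(1/k) Rate: Pontryagin Geometry and Frank–Wolfe Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, You and Pei proved that Frank–Wolfe (FW) and fully-corrective Frank–Wolfe (FCFW) methods solve convex occupation-measure mean-field control problems at rate $O(1/k)$. This paper proves faster rates when the Hamiltonian is regular, without diffusion, regularization, or any assumption on the solution. For smooth data, FCFW with weights that depend on the initial state converges polynomially faster than $1/k$, in every dimension and for every initial distribution. The same holds for unmodified FCFW when the initial distribution has finite support. If the initial distribution has codimension $\sigma<4$, state-dependent weights attain the exponent $\min\{4/\sigma,\,3-\sigma/2\}$, up to logarithms, whatever the state dimension. If it has a bounded density, unmodified FW converges at rate $O(1/k^2)$ and unmodified FCFW converges geometrically, even with active control constraints.

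## 1 Introduction

Occupation-measure mean-field control (OM-MFC), introduced by Yu, You and Pei [1,2], describes a large population by a pair of measures subject to a linear Liouville constraint. For a positive semidefinite interaction kernel the problem is convex, and each FW iteration requires one classical optimal control problem per initial state. The main complexity result [1, Theorem 6] bounds the error after $k$ iterations by $O(1/k)$. The same order is obtained for FCFW in [1] and for several populations in [3]. These proofs follow the general descent argument [4], which also underlies the treatment of aggregative problems in [5].

Faster rates are known in neighboring settings. Linear convergence holds for potential mean-field games with diffusion [6] and for suitably regularized mean-field optimization [7]. Exchange and fully-corrective methods converge linearly when the solution is sparse and its dual certificate is non-degenerate [8–10]. Other improvements rest on growth conditions or on the geometry of the feasible set [11–13]. OM-MFC has neither diffusion nor a regularizer, and its solution may spread a point mass over a continuum of equally good trajectories. To our knowledge, $O(1/k)$ is the best available guarantee for it, even with smooth data.

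We use a fact that the descent argument ignores: every oracle answer satisfies the Pontryagin principle, so it is determined by its initial state and costate. This limits how often the oracle can find a much better trajectory while the objective barely moves. The contributions are as follows, with $d$ the state dimension.

- **A polynomial gain in every dimension.** For smooth data the rate is $O(k^{-1-\kappa})$, with an explicit $\kappa>0$ depending only on $d$ (Theorem 1). This holds for every initial distribution when the corrective weights may depend on the initial state. A version for unmodified FCFW covers finitely supported distributions.
- **Rates governed by codimension.** If balls of radius $\varrho$ have initial mass $O(\varrho^{d-\sigma})$ with $\sigma<4$, the same method has a rate exponent above one that depends only on $\sigma$ (Theorem 2).
- **Faster rates for the original algorithms.** If $\sigma<1$, both algorithms of [1] beat $1/k$ as they stand. For $\sigma=0$ their rates are $O(1/k^2)$ and geometric, respectively (Theorem 3).

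These results need more regularity than [1], and we do not claim that the exponents are sharp.

Several ideas are borrowed. Counting separated cuts goes back to Kelley [14]. Separate weights for each origin are used in disaggregate simplicial decomposition [15]. Theorem 1 relies on the Yomdin–Gromov lemma [16]. The pairing of polar cells through their volume product in Theorem 2 comes from polytope approximation [17,18]. Theorem 3 uses an averaged bound on the gradient jumps of a convex function, in the spirit of [19].

Section 2 states the problem and Section 3 studies the oracle trajectories. Section 4 presents the algorithms and their complexity. Section 5 treats examples, and Section 6 concludes. The three theorems are proved in the appendices.

## 2 The OM-MFC Problem

### 2.1 Problem Statement

Let $\mathcal U$ be a compact control set and $\rho_0$ a compactly supported probability measure on $\mathbb R^d$. A trajectory $\omega=(x,u)$ consists of a measurable control $u:[0,T]\to\mathcal U$ and a solution of $\dot x=f(x,u)$. Its occupation measures are $\mu[\omega]=dt\,\delta_{(x(t),u(t))}$ and $\nu[\omega]=\delta_{x(T)}$. There are no active state constraints: the compact set $\mathcal X$ contains in its interior all classical and relaxed trajectories that start in $\operatorname{supp}\rho_0$.

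The feasible set $\Delta$ consists of the pairs of nonnegative measures $\mu$ on $[0,T]\times\mathcal X\times\mathcal U$ and $\nu$ on $\mathcal X$ such that
$$\int v(T,\cdot)\,d\nu-\int v(0,\cdot)\,d\rho_0=\int(\partial_tv+\nabla_xv\cdot f)\,d\mu\qquad\text{for all }v\in C^1 .$$
Such a $\mu$ has a narrowly continuous family of state marginals $\rho_t$ [1, Appendix A]. The problem is to minimize over $\Delta$
$$J(\mu,\nu)=\int\ell_0\,d\mu+\int\Psi\,d\nu+\lambda\int_0^T\!\!\iint W(x-y)\,d\rho_t(x)\,d\rho_t(y)\,dt,$$
where $\lambda\ge0$. The optimal value is $J^*$. We assume throughout:

**(A1)** $W\in C^2(\mathbb R^d)$ is even and positive semidefinite. The functions $f(x,u)$, $\ell_0(t,x,u)$, $\Psi(x)$ and their $x$-gradients are bounded, continuous, and Lipschitz in $x\in\mathbb R^d$, uniformly in $(t,u)$.

Boundedness can be arranged by a cutoff outside $\mathcal X$. The letters $C$ and $c$ denote positive constants that depend on the problem but not on the iteration or the initial state.

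### 2.2 Hilbert-Space Form of the Objective

By Bochner's theorem, $2\lambda W(x)=\int\cos(\theta\cdot x)\,d\varsigma(\theta)$ for a finite measure $\varsigma\ge0$. The map $\Phi(x)=(\cos\theta\cdot x,\ \sin\theta\cdot x)\in L^2(\varsigma;\mathbb R^2)$ satisfies $\langle\Phi(x),\Phi(y)\rangle=2\lambda W(x-y)$. If $W\in C^{2r}$, then $\varsigma$ has a finite moment of order $2r$. Hence $\Phi$ has bounded continuous derivatives up to order $r$, and $\lambda W$ has them up to order $2r$.

In the Hilbert space $L^2(0,T;L^2(\varsigma;\mathbb R^2))$, define the *feature* of a trajectory and the *embedding* of a feasible pair by
$$a(\omega)(t)=\Phi(x(t)),\qquad z(t)=\int\Phi\,d\rho_t .$$
Both are uniformly bounded, and the interaction term of $J$ equals $\frac12\|z\|^2$. The potential generated by $z$ is $\varphi_z(t,x)=\langle z(t),\Phi(x)\rangle=2\lambda(W*\rho_t)(x)$. The linearized cost and its value function are
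$$L_z(\omega)=\int_0^T\ell_0(t,x,u)\,dt+\Psi(x(T))+\langle z,a(\omega)\rangle,\qquad V_z(\xi)=\inf_{x(0)=\xi}L_z(\omega).$$
A minimizer with $\xi\in\operatorname{supp}\rho_0$ is called an *oracle trajectory* for $z$. As in [1], the oracle is exact:

**(A2)** At each iteration, minimizers exist for $\rho_0$-almost every $\xi$ and are selected measurably.

### 2.3 Regularity and Codimension

Let $H(t,x,p)=\min_{u\in\mathcal U}\{\ell_0(t,x,u)+p\cdot f(x,u)\}$. By the Pontryagin principle for a free endpoint [20], an oracle trajectory has a costate $p(\cdot)$ such that $u(t)$ attains this minimum for almost every $t$, and
$$-\dot p=\nabla_x\ell_0+(\partial_xf)^\top p+\nabla\varphi_z,\qquad p(T)=\nabla\Psi(x(T)).\tag{1}$$
Let $R_0>0$ bound $|p(0)|$ over all oracle trajectories. Gronwall's inequality always provides such a bound. Put
$$R_1=\big(R_0+T\sup|\nabla_x\ell_0|+2\lambda T\sup|\nabla W|\big)\exp\big(T\sup|\partial_xf|\big).$$
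Every solution of the differential equation in (1) with $|p(0)|\le R_0$ satisfies $|p(t)|\le R_1$.

**Definition 1 (Regularity).** Let $r\ge1$ be an integer. The problem is *$r$-regular* if $W\in C^{2r}$ and the derivatives of $\Psi$ and $H$ in $(x,p)$ up to order $r$ are bounded, continuous, and Lipschitz in $(x,p)$, uniformly in $t$, on the region $|p|<R_1+1$. It is *smooth* if it is $r$-regular for every $r$.

For example, suppose that $\mathcal U$ is convex, $f$ is affine in $u$, $\ell_0$ is uniformly strongly convex in $u$, and both are uniformly $C^{1,1}$ in $(x,u)$. The minimizing control is then Lipschitz in $(x,p)$, so the problem is 1-regular, whether or not the control constraints are active.

**Definition 2 (Codimension).** The measure $\rho_0$ has *codimension at most* $\sigma\in[0,d]$ if $\rho_0(B(x,\varrho))\le C\varrho^{d-\sigma}$ for all $x$ and all $\varrho>0$.

Every $\rho_0$ has codimension at most $d$. A bounded density gives $\sigma=0$.

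## 3 Properties of Oracle Trajectories

The next lemma shows that the oracle trajectories for nearby potentials are described, up to a second-order error in cost, by one finite-dimensional family. Write $B_0=\{q\in\mathbb R^d:|q|\le R_0\}$.

**Lemma 1 (Shooting Representation).** *Let the problem be $r$-regular, and let $z,z'$ be embeddings with $\|z-z'\|\le\eta$. Let $\omega$ be an oracle trajectory for $z$, with initial state $\xi$ and initial costate $p_0$.*

*(a) If $\omega^v$ applies the control of $\omega$ from the state $\xi+v$, then*
$$L_{z'}(\omega^v)\le L_{z'}(\omega)+p_0\cdot v+C(|v|^2+\eta^2).$$

*(b) If $\omega'$ is an oracle trajectory for $z'$ from $\xi$, with initial costate $p_0'$, then $\|a(\omega)-a(\omega')\|\le C(|p_0-p_0'|+\eta)$.*

*(c) There are maps $b$ and $A$ on $\mathbb R^d\times B_0$, depending only on $z'$ and bounded by $C$ in $C^{r-1,1}$, such that $b(\xi,q)$ and $A(\xi,q)$ are the $L_{z'}$-cost and the feature of a trajectory starting at $\xi$. Moreover,*
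$$\|a(\omega)-A(\xi,p_0)\|\le C\eta,\qquad|L_{z'}(\omega)-b(\xi,p_0)|\le C\eta^2 .$$

**Proof.** For a fixed control, (A1) makes the $L_z$-cost a function of the initial state with uniformly Lipschitz gradient. By (1), the gradient at $\xi$ is $p_0$. Also $|\langle z'-z,a(\omega^v)-a(\omega)\rangle|\le C\eta|v|$. This proves (a).

If $u$ attains the minimum defining $H(t,x,p)$, then $\ell_0(t,\cdot,u)+p\cdot f(\cdot,u)$ touches $H$ from above at $(x,p)$. Their gradients in $(x,p)$ therefore agree there. Thus the state and costate of $\omega$ solve
$$\dot x=\nabla_pH(t,x,p),\qquad\dot p=-\nabla_xH(t,x,p)-\nabla\varphi_z(t,x).\tag{2}$$
Since $\int_0^T\sup_x|\nabla\varphi_z-\nabla\varphi_{z'}|\,dt\le C\eta$, Gronwall's inequality gives (b).

For (c), let $(X,P)$ solve (2) with $z'$ in place of $z$ and initial value $(\xi,q)$. Select a minimizing control measurably along this solution. The same gradient identity shows that $X$ is the state of a trajectory and that $P$ solves its adjoint equation. Hence $|P|\le R_1$, and the solution exists on $[0,T]$. Its feature and cost are
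$$A=\Phi(X(\cdot)),\qquad b=\int_0^T\big[H(t,X,P)-P\cdot\dot X+\varphi_{z'}(t,X)\big]dt+\Psi(X(T)).\tag{3}$$
The vector field in (2) is bounded in $C^{r-1,1}$, so $A$ and $b$ are as well.

Now take $q=p_0$, and put $\tilde x=x-X$ and $\tilde p=p-P$. By Gronwall's inequality and the first equation of (2), the functions $\tilde x$, $\tilde p$ and $\dot{\tilde x}$ are uniformly $O(\eta)$. This gives the bound on the features.

The cost $L_{z'}(\omega)$ is the expression for $b$ in (3) with $(x,p)$ in place of $(X,P)$. Expanding it around $(X,P)$, and using (2) and $\tilde x(0)=0$, gives
$$\begin{aligned}L_{z'}(\omega)-b&=-\int_0^T(\dot P\cdot\tilde x+P\cdot\dot{\tilde x})\,dt+\nabla\Psi(X(T))\cdot\tilde x(T)+O(\eta^2)\\&=\big(\nabla\Psi(X(T))-P(T)\big)\cdot\tilde x(T)+O(\eta^2).\end{aligned}$$
The first factor is $O(\eta)$ because $p(T)=\nabla\Psi(x(T))$. This proves (c). $\square$

## 4 Frank–Wolfe Methods and Their Complexity

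### 4.1 Algorithms

Each method starts from some $(\mu_0,\nu_0)\in\Delta$. Let $z_k$ be the embedding of the iterate $(\mu_k,\nu_k)$, and write
$$L_k=L_{z_k},\qquad V_k=V_{z_k},\qquad e_k=J(\mu_k,\nu_k)-J^* .$$
Iteration $k$ computes oracle trajectories $\omega_k(\xi)$ for $z_k$, with initial costates $p_k(\xi)$. We fix a set $\mathcal X_0\subset\operatorname{supp}\rho_0$ of full measure on which all of them are optimal. Averaging their occupation measures against $\rho_0$ gives a pair $(\bar\mu_k,\bar\nu_k)\in\Delta$, with embedding $\bar z_k$. The methods differ only in the update.

**Algorithm 1 (FW [1]).** Set $(\mu_{k+1},\nu_{k+1})=(1-\alpha_k)(\mu_k,\nu_k)+\alpha_k(\bar\mu_k,\bar\nu_k)$, where $\alpha_k=2/(k+2)$.

**Algorithm 2 (FCFW [1]).** Minimize $J$ over the convex hull of $(\mu_0,\nu_0)$ and the pairs $(\bar\mu_j,\bar\nu_j)$ with $j\le k$.

**Algorithm 3 (Statewise FCFW).** Minimize $J$ over the convex hull of $(\mu_0,\nu_0)$ and all pairs
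$$\int\sum_{j\le k}\pi_j(\xi)\big(\mu[\omega_j(\xi)],\nu[\omega_j(\xi)]\big)\,d\rho_0(\xi),$$
where the weights $\pi_j\ge0$ are measurable and sum to one.

The last minimum is attained, by weak compactness of the weights in $L^2(\rho_0)$. For a point mass, Algorithms 2 and 3 coincide. If $\rho_0$ has $M$ support points, the update of Algorithm 3 is a convex quadratic program in $O(Mk)$ variables. It uses the same pairwise interaction integrals as Algorithm 2.

Let $\mathcal L_k(\mu,\nu)=\int\ell_0\,d\mu+\int\Psi\,d\nu+\langle z_k,z\rangle$. Then
$$J(\mu,\nu)-J(\mu_k,\nu_k)=\mathcal L_k(\mu,\nu)-\mathcal L_k(\mu_k,\nu_k)+\tfrac12\|z-z_k\|^2.\tag{4}$$
By [1, Theorem 5], the pair $(\bar\mu_k,\bar\nu_k)$ minimizes $\mathcal L_k$ over $\Delta$. Consequently, all three methods satisfy
$$e_k\le\mathcal L_k(\mu_k,\nu_k)-\int V_k\,d\rho_0,\qquad e_{k+1}\le(1-\alpha_k)e_k+\tfrac12\alpha_k^2\|\bar z_k-z_k\|^2 .\tag{5}$$
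The second inequality gives the known bound $e_k=O(1/k)$.

### 4.2 Complexity

Define
$$\gamma_0=0,\qquad\gamma_i=\frac{i}{i+2-2\gamma_{i-1}}\quad(i\ge1).$$
By induction, $\gamma_i<1$ for all $i$, and $\gamma_i>1/2$ for $i\ge2$. The values $\gamma_1,\dots,\gamma_6$ are $\frac13,\frac35,\frac{15}{19},\frac{19}{21},\frac{105}{109},\frac{327}{331}$.

**Theorem 1 (Complexity in Every Dimension).** *Let the problem be $r$-regular.*

*(a) If $d\ge2$, then for every $\rho_0$ Algorithm 3 satisfies*
$$e_k=O\big(k^{-1/(\gamma_d+d/r)}\big).$$
*In particular, for a smooth problem, $e_k=O(k^{-1-\kappa})$ for every $\kappa<1/\gamma_d-1$.*

*(b) If $d\ge1$ and $\rho_0$ has $M$ support points, then Algorithm 2 satisfies the same bounds with $Md$ in place of $d$.*

For fixed $\mathcal X$ and $R_0$, the constant in (a) does not depend on $\rho_0$. It is therefore uniform in the number of agents. The case $d=1$ is covered by the next theorem.

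**Theorem 2 (Complexity in Terms of Codimension).** *Let the problem be 2-regular, and let $\rho_0$ have codimension at most $\sigma<4$. Then, in any dimension, Algorithm 3 satisfies*
$$e_k=\begin{cases}O(k^{-(3-\sigma/2)}),&\sigma<2,\\O(k^{-2}\log^2k),&\sigma=2,\\O(k^{-4/\sigma}),&2<\sigma<4.\end{cases}$$

**Theorem 3 (Diffuse Initial Distributions).** *Let the problem be 1-regular, and let $\rho_0$ have codimension at most $\sigma<1$.*

*(a) Algorithm 1 satisfies $e_k=O(k^{-2})$ if $\sigma<\frac12$, $e_k=O(k^{-2}\log^2k)$ if $\sigma=\frac12$, and $e_k=O(k^{-1/\sigma})$ if $\sigma>\frac12$.*

*(b) Algorithms 2 and 3 satisfy $e_k=O(k^{-(2-\sigma)/\sigma})$ if $\sigma>0$. If $\sigma=0$, then $e_k\le\vartheta^ke_0$ for some $\vartheta<1$.*

The proofs are in Appendices B, C and D, respectively.

### 4.3 Reduction to a Counting Problem

Since $\omega_j(\xi)$ minimizes $L_j$, we have for all $j,k$ and $\xi\in\mathcal X_0$
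$$L_k(\omega_j(\xi))-V_k(\xi)\le\big\langle z_k-z_j,\ a(\omega_j(\xi))-a(\omega_k(\xi))\big\rangle.\tag{6}$$
For $k\ge1$, the gain of the new trajectory over the stored ones is
$$G_k(\xi)=\min_{j<k}L_k(\omega_j(\xi))-V_k(\xi)\ge0 .$$

**Lemma 2 (Corrective Step).** *For $j<k$, Algorithms 2 and 3 satisfy*
$$\tfrac12\|z_j-z_k\|^2\le e_j-e_k,\qquad e_k\le\langle z_k-z_j,\bar z_j-\bar z_k\rangle .\tag{7}$$
*Algorithm 3 also satisfies $e_k\le\int G_k\,d\rho_0$.*

**Proof.** By first-order optimality, $(\mu_k,\nu_k)$ minimizes $\mathcal L_k$ over the convex set on which it minimizes $J$. That set contains $(\mu_j,\nu_j)$, so (4) gives the first inequality. It contains $(\bar\mu_j,\bar\nu_j)$, so (5) and (6) give the second. For Algorithm 3, it also contains the pair that uses the best stored trajectory at each $\xi$. Then (5) gives the last claim. $\square$

For $0<\eta\le1$, an *$\eta$-block* is a finite set $I$ of consecutive positive indices over which $e_k$ decreases by at most $\eta^2/2$. By (7), $\|z_j-z_k\|\le\eta$ for $j,k\in I$. Given a block, put
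$$N_\tau(\xi)=\#\{k\in I:G_k(\xi)>\tau\}.$$

**Lemma 3 (From Counts to Rates).** *Consider Algorithm 3. Suppose there are $C_0\ge1$ and $\theta,\beta\ge0$ such that every $\eta$-block satisfies*
$$\int N_\tau\,d\rho_0\le C\eta^{-2\theta}(\eta/\tau)^\beta\qquad\text{for }C_0\eta^2\le\tau\le\eta .$$
*If $\beta>1$, then $e_k=O(k^{-1/(\theta+\beta/2)})$. If $\theta=0$, then $e_k=O(k^{-2}\log^2k)$ when $\beta=1$, and $e_k=O(k^{-(3-\beta)})$ when $\beta<1$.*

**Proof.** Fix a small $\varepsilon>0$ and set $\eta^2=\varepsilon/(2C_0)$. The indices with $\varepsilon<e_k\le2\varepsilon$ split into at most $4C_0+1$ blocks. Consider one with $m+1$ elements.

By (7), the sum of $\|z_k-z_{k-1}\|^2$ over its last $m$ indices is at most $\eta^2$. So a set $I'$ of at least $m/2$ of these indices has $\|z_k-z_{k-1}\|\le\eta\sqrt{2/m}$. By (6), $G_k\le\tau_1:=C\eta/\sqrt m$ for $k\in I'$. We may assume $\tau_1\le\eta$, since otherwise $m$ is bounded. Lemma 2 gives
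$$|I'|\,\varepsilon\le\sum_{k\in I'}\int G_k\,d\rho_0\le|I'|\,\frac\varepsilon2+\int_{\varepsilon/2}^{\tau_1}\!\int N_\tau\,d\rho_0\,d\tau .$$
Hence $m\varepsilon\le C\eta^{-2\theta}\int_{\varepsilon/2}^{\tau_1}(\eta/\tau)^\beta d\tau$. In the three cases of the statement, this gives
$$m\le C\varepsilon^{-\theta-\beta/2},\qquad m\le C\varepsilon^{-1/2}\log(1/\varepsilon),\qquad m^{(3-\beta)/2}\le C\varepsilon^{-1/2}.$$
Summing over dyadic levels bounds the number of indices with $e_k>\varepsilon$ by the same order as $m$. Since $e_k$ is nonincreasing, the rates follow. $\square$

To count within a block with first index $o$, we apply Lemma 1(c) with $z'=z_o$. Put $\delta_k=\langle z_k-z_o,A\rangle$, which is bounded by $C\eta$ in $C^{r-1,1}$. For $j,k\in I$, $\xi\in\mathcal X_0$ and $q\in B_0$, that lemma yields
$$(b+\delta_k)(\xi,q)\ge V_k(\xi),\qquad(b+\delta_k)(\xi,p_j(\xi))=L_k(\omega_j(\xi))+O(\eta^2).\tag{8}$$

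## 5 Applications

### 5.1 UAV Swarms

The swarm model of [1] has $\dot x=u$, running cost $\frac\alpha2|u|^2+V_{\rm obs}(x)$, a quadratic terminal cost, and a Gaussian kernel. Suppose that $V_{\rm obs}$ is smooth with compact support. The squared-hinge penalty used in [1] must be mollified to meet this condition.

Let $\mathcal U$ be a ball centered at the origin. Comparison with the control $u=0$ bounds the terminal cost of every oracle trajectory, independently of the radius of $\mathcal U$. By (1), $R_0$ and $R_1$ can also be chosen independently of that radius. Once the radius exceeds $(R_1+1)/\alpha$, we have $H=V_{\rm obs}-|p|^2/(2\alpha)$ on the relevant region, so the problem is smooth.

For a single launch point, Theorem 2 then shows that Algorithm 2 has rate $O(k^{-2}\log^2k)$ in the plane and $O(k^{-4/3})$ in space. Algorithm 3 has these rates for any number of launch points.

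### 5.2 Satellite Constellations

Here $d=6$ and the thrust cost is quadratic. Assume that the data are smoothed near the gravitational singularity. If $\rho_0$ has a bounded density in phase space, Theorem 3 gives geometric convergence of Algorithm 2, even with an active thrust bound.

If the thrust bound is inactive for $|p|<R_1+1$, the problem is smooth. Algorithm 3 then attains every exponent below $331/327$ for arbitrary $\rho_0$. It attains $4/3$ when the initial positions alone have a bounded density, since then $\sigma=3$ is admissible.

### 5.3 A Limit on Possible Improvements

At fixed regularity, a rate exponent valid for all $\rho_0$ cannot stay bounded above one as $d$ grows.

**Example 1 (A Spreading Point Mass).** Take $\dot x=u$, $T=1$, $\lambda=\frac12$, $\rho_0=\delta_0$, and a large ball $\mathcal U$. Let $W$ have Fourier transform $(1+|\theta|^2)^{-s}$ with $s>r+d/2$. Let $\rho_t^*$ be the law of $tY$, where $Y$ is uniform on the unit ball, and let $z^*$ be its embedding. Put $\ell_0=\frac12|u|^2-(W*\rho_t^*)(x)$. Choose a smooth compactly supported $\Psi\ge-\frac12|x|^2$, with equality on the unit ball.

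This problem is $r$-regular. Any mixture of trajectories satisfies
$$J=\mathbb E\Big[\int_0^1\tfrac12|u|^2dt+\Psi(x(1))\Big]+\tfrac12\|z-z^*\|^2-\tfrac12\|z^*\|^2 .$$
The expectation is nonnegative, and it vanishes for the paths $t\mapsto tY$. Thus $J-J^*\ge c\int_0^1\|\rho_t-\rho_t^*\|_{H^{-s}}^2dt$.

Suppose the mixture has $k$ trajectories, and let $t\ge\frac12$. Among $2k$ disjoint cubes of side $ck^{-1/d}$ in $B(0,\frac12)$, at least $k$ contain no atom of $\rho_t$. A sum $\psi$ of rescaled unit-height bumps on these cubes satisfies $\int\psi\,d(\rho_t^*-\rho_t)\ge c$. It also satisfies $\|\psi\|_{H^s}\le Ck^{s/d}$, by interpolation between integer orders. Hence $J-J^*\ge ck^{-2s/d}$. No method that returns $O(k)$ trajectories can therefore have an exponent above $1+2r/d$ on all $r$-regular problems.

## 6 Conclusions

Under regularity of the Hamiltonian, the $O(1/k)$ guarantee for OM-MFC improves without any change to the oracle. Statewise FCFW gains a power of $k$ for all smooth problems, and the original algorithms gain much more when the initial distribution is diffuse. The gain in Theorem 1 decays factorially with $d$, and the sharp exponents remain open. We also do not know whether Algorithm 2 gains a power of $k$ for every initial distribution.

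## Appendix A: A Semialgebraic Packing Lemma

A semialgebraic set has *complexity at most $D$* if it is described by polynomials whose degrees sum to at most $D$. We use two known facts.

- **Yomdin–Gromov lemma** [16, Theorem 1]. A semialgebraic subset of $[0,1]^n$ of dimension at most $i$ and complexity at most $D$ is the union of the images of at most $C(n,D)$ semialgebraic $C^1$ maps defined on $(0,1)^i$. These maps have partial derivatives bounded by 1 and complexity at most $C(n,D)$.
- **Semialgebraic operations** [21]. Boundaries, images, partial derivatives and continuous extensions of semialgebraic objects are semialgebraic, with complexity bounded in terms of the original complexities and dimensions. Images do not increase dimension. The boundary of an open semialgebraic subset of $\mathbb R^i$ has dimension less than $i$.

**Lemma 4 (Packing).** *Let $\mathcal A\subset\{(a,c)\in\mathbb R^n\times\mathbb R:|a|\le1\}$ be compact and semialgebraic, of dimension at most $i$ and complexity at most $D$. Let $\Lambda\ge1$. Suppose that $(a_k,c_k)\in\mathcal A$, $w_k\in\mathbb R^n$ and $s_k\in[0,\Lambda]$, for $1\le k\le N$, satisfy*

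1. *$|w_j-w_k|^2\le|s_j-s_k|$;*
2. *$c_k+w_k\cdot a_k\le1+\min_{(a,c)\in\mathcal A}(c+w_k\cdot a)$;*
3. *$(w_k-w_j)\cdot(a_j-a_k)\ge8^i$ for $j\ne k$.*

*Then $N\le C(i,n,D)\,\Lambda^{\gamma_i}$.*

The exponent does not depend on $n$ or $D$. This is what allows Taylor expansions of arbitrarily high degree in Appendix B.

**Proof.** We use induction on $i$. If $i=0$, then $\mathcal A$ has boundedly many points, and the $a_k$ are distinct by condition 3.

Let $i\ge1$. Apply the Yomdin–Gromov lemma after an affine rescaling of the coordinates. Only the scaling of the coordinate $c$ depends on $\mathcal A$. It suffices to count the indices belonging to one chart $y\mapsto(a(y),c(y))$, so write $(a_k,c_k)=(a(y_k),c(y_k))$ with $y_k\in(0,1)^i$. The map $a(\cdot)$ is $K$-Lipschitz, where $K\ge1$ depends only on $n$ and $i$. The chart is Lipschitz, so it extends continuously to $[0,1]^i$ with values in $\mathcal A$. Put
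$$h_k(y)=c(y)+w_k\cdot a(y)-\min_{\mathcal A}(c+w_k\cdot a).$$
Then $h_k\ge0$ and $h_k(y_k)\le1$. Fix $\Theta\in[1,\Lambda]$ and set $\varrho=1/(4K\sqrt{i\Theta})$.

*Flat indices.* Call $k$ flat if $h_k\le2$ on $B(y_k,\varrho)\cap(0,1)^i$. If two flat indices satisfy $|y_j-y_k|<\varrho$, then
$$(w_k-w_j)\cdot(a_j-a_k)=h_k(y_j)-h_k(y_k)+h_j(y_k)-h_j(y_j)\le4,$$
which contradicts condition 3. Hence there are at most $C\varrho^{-i}\le C\Theta^{i/2}$ flat indices.

*Remaining indices.* Split $[0,\Lambda]$ into at most $2\Lambda/\Theta$ intervals of length at most $\Theta$. Group the non-flat indices by the interval containing $s_k$. Fix a group and an index $o$ in it. By condition 1, $|\nabla(h_k-h_o)|\le K\sqrt\Theta$ for every $k$ in the group. Define the open sets
$$T_l=\{y\in(0,1)^i:|\partial_lh_o(y)|>2K\sqrt\Theta\},\qquad l=1,\dots,i.$$
Let $\mathcal A'\subset\mathcal A$ be the image of $\bigcup_l\partial T_l$ under the chart, with boundaries taken in $\mathbb R^i$. This set is compact and semialgebraic, of dimension at most $i-1$ and bounded complexity. We move each point of the group onto $\mathcal A'$.

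Since $k$ is not flat, $h_k$ first reaches the value 2 along some segment from $y_k$ of length at most $\varrho$. The mean value theorem gives a point $y$ on this segment with $h_k(y)\le2$ and $|\nabla h_k(y)|\ge1/\varrho$. Thus $|\partial_lh_k(y)|\ge4K\sqrt\Theta$ for some $l$, and so $y\in T_l$.

Throughout $T_l$ we have $|\partial_lh_k|>K\sqrt\Theta$. Move from $y$ parallel to the $l$-th axis, in the direction in which $h_k$ decreases, up to the first point $y_k'\in\partial T_l$. By continuity, $\partial_lh_k$ keeps its sign along the way. Since $h_k\ge0$, the distance traveled is at most $2/(K\sqrt\Theta)$. Therefore
$$h_k(y_k')\le2,\qquad|a(y_k')-a_k|\le3/\sqrt\Theta .$$

Within the group, $|w_j-w_k|\le\sqrt\Theta$. Replacing the points $y_k$ by $y_k'$ thus lowers the left side of condition 3 by at most 6. Now divide the coordinate $c$ and all $w_k$ by 2, and translate the $s_k$ into $[0,\Theta]$. Since $(8^i-6)/2\ge8^{i-1}$, the three conditions hold on the rescaled set $\mathcal A'$, with $i-1$ and $\Theta$ in place of $i$ and $\Lambda$. By induction, the group has at most $C\Theta^{\gamma_{i-1}}$ elements.

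Altogether,
$$N\le C\big(\Theta^{i/2}+\Lambda\,\Theta^{\gamma_{i-1}-1}\big).$$
Choose $\Theta=\Lambda^{2/(i+2-2\gamma_{i-1})}$, which lies in $[1,\Lambda]$ because $2\gamma_{i-1}\le i$. Both terms then equal $\Lambda^{\gamma_i}$. $\square$

## Appendix B: Proof of Theorem 1

(a) Fix an $\eta$-block with first index $o$, a state $\xi\in\mathcal X_0$, and $\tau\in[C_0\eta^2,\eta]$, where $C_0$ will be chosen large. We omit $\xi$ from the notation. Cover $B_0$ by $C\eta^{-2d/r}$ closed cubes of side $\eta^{2/r}$. Let $Q$ be the intersection of one cube with $B_0$, and consider the indices in the block with $G_k>\tau$ and $p_k\in Q$.

Let $\hat b$ and $\hat\delta_k$ be the Taylor polynomials of $b$ and $\delta_k$ of degree $r-1$ at a point $q_0\in Q$. Their errors on $Q$ are $O(\eta^2)$. Let $\mathbf m(q)$ be the vector of monomials in $q-q_0$ of degree less than $r$, scaled by a fixed constant so that $|\mathbf m|\le1$ on $Q$. Put $h=\tau/(2\cdot8^d)$, and write $\hat\delta_k=h\,w_k\cdot\mathbf m$. We apply Lemma 4, with $i=d$, to
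$$\mathcal A=\{(\mathbf m(q),\hat b(q)/h):q\in Q\}$$
and the points given by $q=p_k$. The complexity of $\mathcal A$ is bounded in terms of $d$ and $r$.

The derivatives of $A$ are bounded, so (7) gives
$$|w_j-w_k|^2\le C\|z_j-z_k\|^2/h^2\le C_1|e_j-e_k|/h^2 .$$
Condition 1 therefore holds with $s_k=C_1(e_o-e_k)/h^2$ and $\Lambda=C(\eta/\tau)^2\ge1$.

By (8), $p_k$ minimizes $\hat b+\hat\delta_k$ over $Q$ up to an error $C\eta^2$. This error is at most $h$ when $C_0$ is large, which gives condition 2.

For $j<k$, relations (8) and (6) give
$$\begin{aligned}h\,(w_k-w_j)\cdot(\mathbf m(p_j)-\mathbf m(p_k))&\ge\langle z_k-z_j,a(\omega_j)-a(\omega_k)\rangle-C\eta^2\\&\ge\tau-C\eta^2\ge\tau/2,\end{aligned}\tag{9}$$
again for large $C_0$. This is condition 3.

Summing the conclusion of Lemma 4 over the cubes, we obtain
$$N_\tau(\xi)\le C\eta^{-2d/r}(\eta/\tau)^{2\gamma_d}.\tag{10}$$
Lemma 3, with $\theta=d/r$ and $\beta=2\gamma_d>1$, proves (a).

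(b) Write $\rho_0=\sum_{m=1}^M\pi_m\delta_{\xi_m}$. Repeat the argument on $B_0^M\subset\mathbb R^{Md}$, using the maps $\sum_m\pi_mb(\xi_m,q_m)$ and $\sum_m\pi_mA(\xi_m,q_m)$ and the points $(p_k(\xi_m))_{m\le M}$. Relations (8) survive averaging. The inner product in (9) becomes $\langle z_k-z_j,\bar z_j-\bar z_k\rangle$, which is at least $e_k$ by (7). So the right side of (10), with $Md$ in place of $d$, bounds the number of indices in a block with $e_k>\tau$.

For small $\varepsilon$, take $\tau=\varepsilon=C_0\eta^2$. The indices with $\varepsilon<e_k\le2\varepsilon$ form boundedly many blocks, so there are at most $C\varepsilon^{-\gamma_{Md}-Md/r}$ of them. Summing over dyadic levels proves (b). $\square$

## Appendix C: Proof of Theorem 2

Write $|K|$ for the volume of a convex body $K\subset\mathbb R^d$ and $K^\circ$ for its polar. We use Mahler's bound $|K||K^\circ|\ge c_d>0$, valid whenever the origin is interior to $K$. It follows from John's theorem: if $x+E\subset K\subset x+dE$ for a centered ellipsoid $E$, then $K\subset2dE$, so $K^\circ\supset E^\circ/(2d)$.

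The next lemma shows that different initial states cannot all have many large gains.

**Lemma 5 (Joint Packing).** *Let the problem be 2-regular. There is $C_0\ge1$ with the following property. For every $\eta$-block, every $\tau\in[C_0\eta^2,\eta]$, and every finite set $\Xi\subset\mathcal X_0$ with mutual distances at least $\tau/\eta$,*
$$\sum_{\xi\in\Xi}N_\tau(\xi)^2\le C(\eta/\tau)^d .$$

**Proof.** Enumerate the pairs $(\xi,k)\in\Xi\times I$ with $G_k(\xi)>\tau$ as $(\xi_i,k_i)$. In this proof, write
$$p_i=p_{k_i}(\xi_i),\qquad b_i=b(\xi_i,p_i),\qquad g_i=\nabla_q\delta_{k_i}(\xi_i,p_i).$$
Then $|g_i|\le C\eta$.

*Step 1: an almost convex configuration.* Apply the control of $\omega_{k_i}(\xi_i)$ from the state $\xi_l$. Let $R(i,l)$ be the excess of its $L_{k_l}$-cost over $V_{k_l}(\xi_l)$. Then $R(i,l)\ge0$, and $R(i,l)>\tau$ if $\xi_i=\xi_l$ and $k_i<k_l$. Lemma 1(a), relations (8), and the $C^{1,1}$ bound on $\delta_{k_l}$ give
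$$R(i,l)\le b_i-b_l+p_i\cdot(\xi_l-\xi_i)+g_l\cdot(p_i-p_l)+C_1\big(\eta|p_i-p_l|^2+|\xi_i-\xi_l|^2+\eta^2\big).$$
Set $C_2=2C_1+2$ and define
$$x_i=\xi_i+g_i-2C_1\eta p_i,\qquad y_i=2C_2x_i-p_i,\qquad\phi_i=b_i-p_i\cdot\xi_i+C_1\eta|p_i|^2+C_2|x_i|^2 .$$
Then $|x_i-\xi_i|\le C\eta$ and $|y_i|\le C$. Expanding $D(i,l):=\phi_i-\phi_l-x_l\cdot(y_i-y_l)$ gives
$$D(i,l)=b_i-b_l+p_i\cdot(\xi_l-\xi_i)+g_l\cdot(p_i-p_l)+C_1\eta|p_i-p_l|^2+C_2|x_i-x_l|^2 .$$
Since $|x_i-x_l|^2\ge\frac12|\xi_i-\xi_l|^2-C\eta^2$, it follows that
$$D(i,l)\ge R(i,l)+|\xi_i-\xi_l|^2-C_3\eta^2.\tag{11}$$

Take $C_0=\max\{1,4C_3\}$, and put
$$S(i,l)=D(i,l)+D(l,i)=(x_i-x_l)\cdot(y_i-y_l).$$
If $\xi_i\ne\xi_l$, then $|\xi_i-\xi_l|^2\ge\tau^2/\eta^2\ge\tau$. If $\xi_i=\xi_l$ and $i\ne l$, then one of $R(i,l)$ and $R(l,i)$ exceeds $\tau$. In both cases, (11) yields
$$S(i,l)\ge\max\{\tau/2,\ |\xi_i-\xi_l|^2\}\qquad(i\ne l).\tag{12}$$
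Also $D\ge-\tau/4$. For $i,j\ne l$ we therefore have
$$(x_i-x_l)\cdot(y_j-y_l)=D(j,l)+D(l,i)-D(j,i)\le2S(j,l)+2S(i,l).\tag{13}$$

*Step 2: two families of disjoint cells.* Define
$$\begin{aligned}K_l&=\{v:|v|\le\eta,\ \ v\cdot(y_i-y_l)\le\tfrac12S(i,l)\text{ for all }i\ne l\},\\K_l'&=\{w:w\cdot(x_i-x_l)\le\tfrac12S(i,l)\text{ for all }i\ne l\}.\end{aligned}$$
At a common point of $x_l+K_l$ and $x_i+K_i$, the two inequalities for the pair $(i,l)$ add up to an equality. Such points therefore lie in a hyperplane. Hence the sets $x_l+K_l$ have disjoint interiors. The same argument applies to the sets $y_l+K_l'$.

We claim that $c\tau K_l^\circ\subset K_l'$. The polar $K_l^\circ$ is the convex hull of the ball of radius $1/\eta$ and the points $w_j=2(y_j-y_l)/S(j,l)$, $j\ne l$. By (12) and (13),
$$w_j\cdot(x_i-x_l)\le4+4\,\frac{S(i,l)}{S(j,l)}\le\frac{16\,S(i,l)}\tau .$$
The distance $|\xi_i-\xi_l|$ is either zero or at least $\tau/\eta$. So for $|w|\le1/\eta$, (12) gives
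$$w\cdot(x_i-x_l)\le\frac{|\xi_i-\xi_l|}\eta+C\le\frac{|\xi_i-\xi_l|^2}\tau+C\le\frac{C\,S(i,l)}\tau .$$
This proves the claim.

*Step 3: volumes.* The sets $x_l+K_l$ with $\xi_l=\xi$ lie in $B(\xi,C\eta)$. The sets $y_l+c\tau K_l^\circ$ lie in a fixed ball, by (12) and $\tau\le\eta$. Disjointness gives
$$\sum_{l:\,\xi_l=\xi}|K_l|\le C\eta^d,\qquad\sum_l|K_l^\circ|\le C\tau^{-d}.$$
By Mahler's bound and the Cauchy–Schwarz inequality,
$$c_dN_\tau(\xi)^2\le\Big(\sum_{l:\,\xi_l=\xi}\sqrt{|K_l||K_l^\circ|}\Big)^2\le C\eta^d\sum_{l:\,\xi_l=\xi}|K_l^\circ| .$$
Summing over $\xi\in\Xi$ proves the lemma. $\square$

To prove Theorem 2, partition $\mathbb R^d$ into cubes of side $\tau/\eta$. In each cube that meets $\mathcal X_0$, choose a point of $\mathcal X_0$ maximizing the bounded integer-valued function $N_\tau$. These points split into $2^d$ sets, each with mutual distances at least $\tau/\eta$. Every cube has mass at most $C(\tau/\eta)^{d-\sigma}$. Lemma 5 then gives
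$$\Big(\int N_\tau\,d\rho_0\Big)^2\le\int N_\tau^2\,d\rho_0\le C(\eta/\tau)^\sigma .$$
Lemma 3, with $\theta=0$ and $\beta=\sigma/2$, completes the proof. $\square$

## Appendix D: Proof of Theorem 3

**Lemma 6 (Hölder Continuity of the Averaged Oracle).** *Under the assumptions of Theorem 3, all three algorithms satisfy*
$$\|\bar z_j-\bar z_k\|\le C\|z_j-z_k\|^{1-\sigma}.$$

**Proof.** Let $\eta>0$ be an upper bound on $\|z_j-z_k\|$, with $\eta\le C$. The function $V_k$ is an infimum of functions with uniformly bounded and uniformly Lipschitz gradients. Hence $F(x)=C|x|^2-V_k(x)$ is convex for large $C$. Its distributional Laplacian $\mathfrak m$ is a nonnegative measure whose mass on bounded sets is bounded uniformly in $k$.

For every $\xi$ and $\varrho>0$,
$$\frac1{|B(\xi,\varrho)|}\int_{B(\xi,\varrho)}F-F(\xi)\le C\varrho^{2-d}\,\mathfrak m(\bar B(\xi,\varrho)).\tag{14}$$
Indeed, for smooth convex $F$, the spherical mean $\bar F(s)$ around $\xi$ is convex and nondecreasing in the radius $s$. The left side is therefore at most $\varrho\bar F'(\varrho)$, and the divergence theorem gives (14). The general case follows by mollification.

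Fix $\xi\in\mathcal X_0$ and put $q=p_k(\xi)-p_j(\xi)$. By (6) and Lemma 1(b),
$$L_k(\omega_j(\xi))-V_k(\xi)\le C\eta(|q|+\eta).$$
Apply the control of $\omega_k(\xi)$ from $\xi+v$, and that of $\omega_j(\xi)$ from $\xi-v$. Lemma 1(a) gives
$$V_k(\xi+v)+V_k(\xi-v)-2V_k(\xi)\le q\cdot v+C(\eta|q|+\eta^2+|v|^2).$$
The left side is even in $v$, so
$$|q\cdot v|\le F(\xi+v)+F(\xi-v)-2F(\xi)+C(\eta|q|+\eta^2+|v|^2).$$

Average this over $|v|\le K\eta$. The left side becomes $cK\eta|q|$, which absorbs $C\eta|q|$ for a large fixed $K$. By (14),
$$|q|\le C\eta+C\eta^{1-d}\,\mathfrak m(\bar B(\xi,K\eta)).$$
Fubini's theorem and Definition 2 give $\int\mathfrak m(\bar B(\xi,K\eta))\,d\rho_0(\xi)\le C\eta^{d-\sigma}$. Integrating Lemma 1(b) now yields $\|\bar z_j-\bar z_k\|\le C\eta^{1-\sigma}$. Finally, let $\eta$ decrease to $\|z_j-z_k\|$. $\square$

**Proof of Theorem 3(a).** Evaluating $J$ at the midpoint of two iterates gives $\|z_j-z_k\|^2\le4(e_j+e_k)$. For Algorithm 1,
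$$z_n=\sum_{j<n}\frac{2(j+1)}{n(n+1)}\,\bar z_j .$$
Lemma 6 therefore gives
$$\|\bar z_k-z_k\|\le C\sum_{j<n}\frac{2(j+1)}{n(n+1)}(e_j+e_k)^{(1-\sigma)/2}+2(e_n+e_k)^{1/2}.$$
Let $n\to\infty$. Since $e_j\to0$, we obtain $\|\bar z_k-z_k\|^2\le Ce_k^{1-\sigma}$.

Put $E_k=k(k+1)e_k$. For $k\ge1$, (5) gives
$$E_{k+1}\le E_k+Ck^{2\sigma-2}E_k^{1-\sigma}.$$
We may assume $\sigma>0$, because codimension zero implies codimension at most $\frac14$. Concavity of $x\mapsto x^\sigma$ then gives $E_{k+1}^\sigma\le E_k^\sigma+Ck^{2\sigma-2}$. Thus $E_k^\sigma$ is $O(1)$, $O(\log k)$ or $O(k^{2\sigma-1})$, according as $\sigma<\frac12$, $\sigma=\frac12$ or $\sigma>\frac12$. These bounds give the stated rates. $\square$

**Proof of Theorem 3(b).** By (7) with $j=k-1$ and Lemma 6,
$$e_k\le C\|z_k-z_{k-1}\|^{2-\sigma}\le C(e_{k-1}-e_k)^{1-\sigma/2}.$$
If $\sigma=0$, this gives $e_k\le\frac C{1+C}\,e_{k-1}$.

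If $\sigma>0$, each step that ends with $e_k>\varepsilon$ decreases the error by at least $c\varepsilon^{2/(2-\sigma)}$. Hence at most $1+C\varepsilon^{-\sigma/(2-\sigma)}$ indices satisfy $\varepsilon<e_k\le2\varepsilon$. Summing over dyadic levels gives $e_k=O(k^{-(2-\sigma)/\sigma})$. $\square$
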